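# Semantics of Sets of Probabilistic and Nondeterministic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Nagy, Reps, and D'Antoni proved that, for grammar-defined sets of deterministic imperative programs, vector-state semantics is the coarsest compositional semantics that captures single-input properties. We strengthen this theorem in two directions.

First, we allow discrete probabilistic choice and adaptively resolved nondeterminism. The coarsest compositional semantics that captures suprema of expected values assigns to each finite sample of executions its maximum likelihood over the set. Any compositional semantics that estimates the best termination probability within a constant factor already determines these likelihoods exactly. For purely probabilistic programs, the likelihoods describe the closed, downward-closed, *log-convex* hull of the programs' kernels. If the language has a fair coin and exact sets of output distributions are observed, the coarsest compositional semantics instead retains every program up to refinement.

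Second, for deterministic programs, we show that vector states are forced by every nontrivial property of sets of statements that they determine. On sets of always-terminating programs, they are forced by every nontrivial extensional property.

## 1 Introduction

This paper asks how much a compositional verification technique must know about a set of programs when those programs can make random and nondeterministic choices.

**Example 1 (Verifying a Set of Randomized Loops).** Let $c_{p,q}$ set $x$ to $0$ with probability $p$, set it to $1$ with probability $q$, and diverge otherwise. Consider the following grammar, where $\mathsf{abort}$ diverges:

$$
\begin{aligned}
W &::= i:=0;\ \mathsf{while}\ i<2\ \mathsf{do}\ (S;\ \mathsf{if}\ x==i\ \mathsf{then}\ i:=i+1\ \mathsf{else}\ \mathsf{abort})\\
S &::= c_{1/2,\,1/8}\ \mid\ c_{1/8,\,1/2}
\end{aligned}
$$

Which summary of $S$ lets us conclude that no program in $W$ terminates with probability above $1/16$?

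Upper bounds over a whole grammar are what one needs to prove a synthesis problem unrealizable [2, 3]. The grammar usually generates infinitely many programs, so they cannot be checked one at a time.

**Sets of Deterministic Programs.** Kim et al. [1] start from the *program-agnostic* semantics, which lists the outputs that a set can produce from one input. They show that it is not compositional. Their *vector-state* semantics instead lists the output vectors that a single member of the set can produce from a finite vector of inputs. Their main result [1, Theorems 21 and 22] is that this is the coarsest compositional semantics that determines the program-agnostic one. We know of no stronger result of this kind.

That result covers only deterministic programs. Its lower bound also applies only to techniques that capture *all* single-input properties *exactly*.

**Challenges Raised by Probability.** In Example 1, the body $c_{p,q}$ gives termination probability $pq$. Suppose we add to $S$ the arithmetic mean $c_{5/16,\,5/16}$ of its two members. The possible output vectors stay the same, and so does the best expected value of any function after one run. Yet the bound for $W$ rises from $16/256$ to $25/256$. Thus neither vector states nor convex hulls of distributions are adequate summaries.

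Keeping every program's semantics is adequate, but is more than we need. We will see that adding the *geometric* mean $c_{1/4,\,1/4}$ changes no such bound in any context, although neither member of $S$ dominates it. Our objective is therefore the following:

> *Find the **coarsest compositional** semantics that determines **upper bounds on expected values** over a set of programs.*

**Likelihood Semantics.** Our answer records, for each finite sample of inputs and outputs, the largest probability with which one program in the set produces it. Compositionality is not evident, because a loop's termination probability is a sum over traces, and different programs may maximize different terms. We recover the supremum of the sum from the likelihoods of arbitrarily long concatenations of traces.

**Contributions.**

- For every extension of the language of [1] by discrete probabilistic and nondeterministic constants (§2), we prove that likelihood semantics is compositional (Theorem 7). Every compositional semantics that estimates one termination probability within a constant factor determines it (Theorem 8). Theorems 21 and 22 of [1] are the case of no added constants.
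- For purely probabilistic languages, we identify likelihood semantics with a log-convex hull (Theorem 10).
- For languages with a fair coin, we find the coarsest compositional semantics that determines exact sets of output distributions, including divergence (Theorem 11).
- For the original deterministic language, we replace the hypothesis of the lower bound of [1] by any one nontrivial property that vector states determine. On always-terminating programs, any nontrivial extensional property suffices (Theorem 12).

§6 discusses related work and §7 concludes. Every proof that is sketched in the text appears in full in Appendix A.

## 2 Semantics of Sets of Programs with Choice

### 2.1 Inductively Defined Sets of Programs

The language $G_{imp}$ of [1] has infinitely many integer variables and three types of programs:

$$
\begin{aligned}
\mathit{Stmt} &::= x:=\mathit{Exp}\mid \mathit{Stmt};\mathit{Stmt}\mid \mathsf{if}\ \mathit{BExp}\ \mathsf{then}\ \mathit{Stmt}\ \mathsf{else}\ \mathit{Stmt}\mid \mathsf{while}\ \mathit{BExp}\ \mathsf{do}\ \mathit{Stmt}\\
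\mathit{Exp} &::= x\mid 0\mid 1\mid \mathit{Exp}+\mathit{Exp}\mid \mathit{Exp}-\mathit{Exp}\\
\mathit{BExp} &::= \mathsf t\mid \mathsf f\mid \neg \mathit{BExp}\mid \mathit{BExp}\wedge \mathit{BExp}\mid \mathit{Exp}<\mathit{Exp}\mid \mathit{Exp}==\mathit{Exp}
\end{aligned}
$$

We write $\mathsf{skip}$ for $x:=x$ and $\mathsf{abort}$ for $\mathsf{while}\ \mathsf t\ \mathsf{do}\ \mathsf{skip}$.

**Definition 2 (Atoms and Languages).** An *atom* is a new constant of type $\mathit{Exp}$ or $\mathit{BExp}$, together with a nonempty convex set of probability distributions on $\mathbb Z$ or $\{\mathsf t,\mathsf f\}$, respectively. A *language* is $G_{imp}$ with any collection of atoms. It is *purely probabilistic* if each atom has exactly one distribution.

The Boolean atom $\mathsf{flip}$ has only the uniform distribution, and the Boolean atom $*$ has all distributions. Used as guards, they give probabilistic and nondeterministic choice. Integer atoms give discrete sampling and unbounded nondeterminism.

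A set of programs of one type is *regular* if a regular tree grammar generates it. Regular sets are countable and mention finitely many variables. They are closed under finite unions and under each constructor $\alpha$, where

$$\alpha(C_1,\dots,C_n)=\{\alpha(c_1,\dots,c_n)\mid c_j\in C_j\}.$$

All sets of programs below are regular.

### 2.2 Semantics of Programs

A *state* maps variables to integers, and $\mathbf 0$ is the all-zero state. An *outcome* is a state, an integer, or a Boolean, according to the type of the program. (Kim et al. store the values of expressions in reserved variables, which carries the same information.) A *subdistribution* is a nonnegative function $\mu$ on outcomes with $\sum_o\mu(o)\le1$. The missing mass is the probability of divergence.

We use the usual adaptive reading of nondeterminism [4, 5], in a form that treats all constructors alike. Each constructor other than an atom has a *call tree* at each state $\sigma$. An inner node has a label $(j,\rho)$, meaning "call operand $j$ at state $\rho$," and one outgoing edge for each outcome of that operand's type. A leaf is labelled with the outcome to return. The trees are as follows.

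- A variable or constant returns its value.
- An arithmetic, comparison, or Boolean operator calls its operands at $\sigma$, from left to right, and returns the result.
- An assignment to $x$ calls its expression at $\sigma$. On outcome $n$, it returns $\sigma[x\mapsto n]$.
- A sequence calls its first operand at $\sigma$, calls its second at the resulting state, and returns that outcome.
- A conditional calls its guard at $\sigma$, calls the selected branch at $\sigma$, and returns that outcome.
- A loop calls its guard at $\sigma$. On $\mathsf f$, it returns $\sigma$. On $\mathsf t$, it calls its body at $\sigma$ and continues with the loop's tree at the resulting state.

**Definition 3 (Semantics of a Program).** For an atom $c$, let $[\![c]\!](\sigma)$ be its set of distributions. For $c=\alpha(c_1,\dots,c_n)$, a *scheduler* $\theta$ chooses some $\theta_h\in[\![c_j]\!](\rho)$ at each node $h$ labelled $(j,\rho)$ in the tree of $\alpha$ at $\sigma$. Give the edge from $h$ for outcome $o$ the weight $\theta_h(o)$, and let $p_\theta(h)$ be the product of the weights on the path from the root to $h$. Then

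$$
[\![c]\!](\sigma)=\{\mu_\theta\mid\theta\text{ a scheduler}\},\qquad 
\mu_\theta(o)=\sum_{h\text{ a leaf labelled }o}p_\theta(h).
$$

Without atoms, $[\![c]\!](\sigma)$ has one element. It is the point mass at the usual outcome, or the zero function if $c$ diverges.

Structural induction gives the *frame property*. If $X$ contains the variables of $c$, then $c$ changes no variable outside $X$. Moreover, after output states are restricted to $X$, the set $[\![c]\!](\sigma)$ depends only on $\sigma|_X$.

**Lemma 4 (Convexity).** *Each $[\![c]\!](\sigma)$ is nonempty and convex.*

*Proof.* We use induction on $c$. Nonemptiness and the case of atoms are immediate. For the other constructors we use Kuhn's mixing of strategies [6]. Given $\theta,\theta'$ and $\lambda\in[0,1]$, put $p=\lambda p_\theta+(1-\lambda)p_{\theta'}$ and

$$
\theta''_h=\frac{\lambda p_\theta(h)\,\theta_h+(1-\lambda)p_{\theta'}(h)\,\theta'_h}{p(h)},
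$$

with $\theta''_h=\theta_h$ when $p(h)=0$. This is a scheduler by the induction hypothesis. Induction on depth gives $p_{\theta''}=p$, so $\mu_{\theta''}=\lambda\mu_\theta+(1-\lambda)\mu_{\theta'}$. ∎

### 2.3 Granularity and Compositionality

The following notions come from [1]. A *semantics* is a map on regular sets of programs. We write $A\preceq B$, and say that $A$ is *coarser* than $B$ or that $B$ *determines* $A$, if $B(C)=B(C')$ implies $A(C)=A(C')$ for sets of the same type. Two semantics are *equivalent* if each determines the other.

A semantics $A$ is *compositional* if $A(\alpha(C_1,\dots,C_n))$, for each constructor $\alpha$, and $A(C_1\cup\dots\cup C_n)$ are functions of $A(C_1),\dots,A(C_n)$.

A *context* $K$ is a statement built by constructors from regular sets and exactly one hole. Our lower bounds use only the following consequence of compositionality, obtained by induction on $K$:

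$$
A(C)=A(C')\ \Longrightarrow\ A(K[C])=A(K[C']).\tag{1}
$$

Kim et al. let every semantics also carry the set of variables of its argument. We do not need that convention. Pairing both sides of our bounds with this set gives their formulation.

### 2.4 Program-Agnostic and Program-Aware Semantics

Throughout, $\sup\emptyset=0$ and $0^0=1$.

**Definition 5 (Observations of a Set of Programs).** For a state $\sigma$ and a function $\varphi$ from outcomes to $[0,1]$, define

$$
\begin{aligned}
\mathsf{at}(C)(\sigma)&=\bigcup_{c\in C}[\![c]\!](\sigma),\\
\mathsf a(C)(\sigma,\varphi)&=\sup_{\mu\in\mathsf{at}(C)(\sigma)}\ \sum_o\mu(o)\varphi(o),\\
\mathsf{aw}(C)&=\{[\![c]\!]\mid c\in C\}.
\end{aligned}
$$

For a set of statements, $T(S)=\mathsf a(S)(\mathbf 0,1)$ is its *best termination probability* from the zero state.

Without atoms, $\mathsf a$ and $\mathsf{at}$ are equivalent to the divergence-agnostic and divergence-aware program-agnostic semantics of [1], and $\mathsf{aw}$ to its program-aware semantics.

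Without atoms, we also write $\mathsf v$ for the vector-state semantics. It records all pairs of vectors $[\sigma_1,\dots,\sigma_n]$ and $[o_1,\dots,o_n]$, with $n\ge0$, for which some one $c\in C$ produces $o_i$ from $\sigma_i$ for every $i$.

## 3 Likelihood Semantics

### 3.1 Intuition for Samples

A vector state asks whether one program can explain a list of examples. With probability, we ask how well it can explain them.

Nondeterminism adds a second level of choice. The program is fixed once, but its scheduler may choose a new distribution at each call. We therefore group the examples into *batches*. One program must explain the whole sample, and one distribution must explain each batch.

### 3.2 Formalization

For a finite multiset $m$ of outcomes, write $|m|$ for its size and $\mu^m=\prod_o\mu(o)^{m(o)}$.

**Definition 6 (Likelihood Semantics).** A *batch* $(\sigma,m)$ consists of a state and a nonempty finite multiset of outcomes. A *sample* is a list $d=[(\sigma_1,m_1),\dots,(\sigma_J,m_J)]$ of $J\ge0$ batches. Define

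$$
L_c(d)=\prod_{i=1}^J\ \sup_{\mu\in[\![c]\!](\sigma_i)}\mu^{m_i},
\qquad
\mathsf w(C)(d)=\sup_{c\in C}L_c(d).
$$

The order of the batches is irrelevant. The empty sample records whether $C$ is nonempty.

Without atoms, $L_c(d)=1$ if each $m_i$ consists of copies of the outcome of $c$ at $\sigma_i$, and $L_c(d)=0$ otherwise. Hence $\mathsf w$ is equivalent to $\mathsf v$ on $G_{imp}$.

### 3.3 Properties

**Theorem 7 (Compositionality of $\mathsf w$).** *In every language, $\mathsf w$ is compositional and $\mathsf a\preceq\mathsf w$.*

*Proof Sketch.* The likelihood of a sample under a compound set is the supremum of a power series $P$ with nonnegative coefficients. Its indeterminates are the edge weights of call trees. The operands' likelihoods give the supremum of each monomial. Each finite part of $P$ has an $N$th power with only polynomially many monomials, so the largest of them determines its value up to a factor whose $N$th root tends to $1$. Appendix A.1 gives the proof and an explicit rule. ∎

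Say that $A$ *estimates $T$ within a constant factor* if there are a function $g$ and a real $\beta\ge1$ such that

$$T(S)\le g(A(S))\le\beta\,T(S)$$

for every set of statements $S$. This holds with $\beta=1$ whenever $\mathsf a\preceq A$.

**Theorem 8 ($\mathsf w$ is Coarsest Compositional, Even for Estimates).** *In every language, if $A$ is compositional and estimates $T$ within a constant factor, then $\mathsf w\preceq A$. In particular, $\mathsf w$ is the coarsest compositional semantics that determines $\mathsf a$.*

*Proof Sketch.* An atom-free context runs the hole repeatedly and terminates only if it sees each batch's multiplicities multiplied by $N$. Its best termination probability is $(\kappa\,\mathsf w(C)(d))^N$ up to a polynomial factor, where $\kappa$ depends only on $d$. Convexity prevents an adaptive scheduler from doing better. Taking $N$th roots removes both the polynomial factor and $\beta$. See Appendix A.2. ∎

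In a purely probabilistic language, every batch can be split into batches of size one without changing any likelihood. This fails when both kinds of choice are present.

**Proposition 9 (Batches Must Be Unbounded).** *Suppose the language contains $\mathsf{flip}$ and $*$. For every $B$, there are statements $s,s'$ with $T(\{s\})\ne T(\{s'\})$ whose likelihoods agree on all samples with batches of size at most $B$.*

*Proof.* Let $n>B$ be a power of two. Let $s'$ use a tree of flips to assign to $x$ a uniform value in $\{1,\dots,n\}$. Obtain $s_j$ by replacing the assignment $x:=j$ with $\mathsf{abort}$, and let $s$ choose among the $s_j$ using $*$.

Every element of $[\![s]\!](\sigma)$ lies pointwise below the distribution of $s'$. A batch of size at most $B$ omits some value $j$, and $s_j$ gives it the same likelihood as $s'$. So the likelihoods agree. The best termination probabilities are $1-1/n$ and $1$. ∎

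### 3.4 Likelihoods as Log-Convex Hulls

Fix a purely probabilistic language and a type of programs. Let $E$ be the set of pairs of a state and an outcome. Each program has a *kernel* $k_c\in[0,1]^E$, defined by $[\![c]\!](\sigma)=\{k_c(\sigma,\cdot)\}$. A sample amounts to a finite multiset $\gamma$ over $E$, and $\mathsf w(C)(\gamma)=\sup_{c\in C}k_c^\gamma$.

Let $H(C)$ be the least subset of $[0,1]^E$ that contains the kernels of $C$ and is

- closed in the product topology,
- downward closed, and
- closed under pointwise geometric means $\sqrt{kk'}$.

**Theorem 10 (Hull Characterization).** *In a purely probabilistic language,*

$$
H(C)=\{k\in[0,1]^E\mid k^\gamma\le\mathsf w(C)(\gamma)\text{ for all }\gamma\}.
$$

*Consequently, $H$ is equivalent to $\mathsf w$.*

The proof, in Appendix A.3, is a separation argument in logarithmic coordinates. Theorems 7 and 10 justify the claim about $c_{1/4,\,1/4}$ in §1.

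## 4 Divergence-Aware Semantics

We now observe $\mathsf{at}$, the exact set of output subdistributions. For deterministic programs, Kim et al. handle this observation with truncated and infinite vectors [1, §5.3]. A fair coin changes the answer, because one run can then probe every input with positive probability.

Write $c\sqsubseteq c'$ if $[\![c]\!](\sigma)\subseteq[\![c']\!](\sigma)$ for all $\sigma$. The *refinement semantics* of $C$ is

$$
\mathsf{rf}(C)=\{[\![c]\!]\mid c\text{ a program with }c\sqsubseteq c'\text{ for some }c'\in C\}.
$$

**Theorem 11 ($\mathsf{rf}$ is Coarsest Compositional for $\mathsf{at}$).** *If the language contains $\mathsf{flip}$, then $\mathsf{rf}$ is the coarsest compositional semantics that determines $\mathsf{at}$. If the language is also purely probabilistic, then $\mathsf{rf}$ is equivalent to $\mathsf{aw}$.*

*Proof Sketch.* A context draws an input at random and records the draw. If $c$ refines no member of $C'$, a scheduler can refute each member on a different draw. See Appendix A.4. ∎

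## 5 Arbitrary Extensional Properties of Deterministic Programs

We return to $G_{imp}$ without atoms. One might hope to avoid vector states by verifying just one property, such as realizability of a fixed example or termination of all programs in the set. The next theorem limits that hope.

A *property* is a map $O$ on sets of statements, and comparisons with $O$ under $\preceq$ refer to such sets. Call $O$ *extensional* if $O\preceq\mathsf{aw}$, and *nontrivial* if it distinguishes two nonempty sets.

**Theorem 12 (One Property Forces Vector States).** *In $G_{imp}$, let $O$ be a nontrivial property, and let $A$ be a compositional semantics with $O\preceq A$.*

1. *If $O\preceq\mathsf v$, then $\mathsf v\preceq A$. Thus $\mathsf v$ is the coarsest compositional semantics that determines $O$.*
2. *If $O$ is extensional, then $A(C)=A(C')$ implies $\mathsf v(C)=\mathsf v(C')$ whenever all programs in $C$ and $C'$ terminate on all inputs.*

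Theorem 22 of [1] follows from part 1 with $O=\mathsf a$.

*Proof Sketch.* A context tests whether the hole has a given finite behavior, restores the initial state, and runs one of two arbitrary sets. If $A$ misses the behavior, then $O$ cannot distinguish these sets. The language has no local variables, so restoring the state requires a pairing function computed in place. See Appendix A.5. ∎

**Example 13 (Termination Is Needed in Part 2).** Let $O(S)$ say whether all programs in $S$ terminate from $\mathbf 0$. Let $A(C)$ be the family of all values $O(K[C])$, indexed by contexts $K$. Then $O\preceq A$. Replacing one operand at a time shows that $A$ is compositional over constructors, and a union corresponds to pointwise conjunction.

A terminating run with $\mathsf{abort}$ in the hole never enters the hole. Hence $A(\{\mathsf{abort}\})=A(\{\mathsf{abort},\mathsf{skip}\})$, although $\mathsf v$ distinguishes these sets.

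## 6 Related Work

**Sets of Programs and Unrealizability.** The framework of granularity and compositionality is due to Kim et al. [1], who were motivated by unrealizability logics [2, 3]. So is the idea of placing the hole in a loop that checks a list of examples. Our context in Appendix A.2 replaces their exact check with a check of frequencies.

**Probability and Nondeterminism.** Convex sets of distributions are a standard model for a single program [4, 5]. Liell-Cock and Staton [7] name nondeterministic choices and prove a maximality theorem for their equational theory, in a language without recursion. Chen et al. [8] treat an adversary that fixes a tape of choices in advance. In our setting, a whole program is fixed in advance and reused in every iteration.

**Uncertain Markov Models.** Sen et al. [9] distinguish uncertainty resolved once from uncertainty resolved at every step. These correspond to our choice of a program and of a scheduler. Mertens et al. [10] develop compositional reasoning for probabilistic automata with uncertainty. Our question is which semantics is coarsest for the sequential constructors.

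**Proof Techniques.** Power series with nonnegative coefficients underlie the full abstraction theorem for probabilistic PCF [11]. Lemma 14 is an instance of the familiar tensor-power trick. The lower bound in Lemma 15 is the method of types [12]. Its upper bound adapts an argument of Brandão, Harrow, Lee, and Peres [13], who show that adaptivity does not improve an adversary's error exponent over closed convex sets. Theorem 10 parallels the classical link between monomials and logarithmically convex Reinhardt domains [14]. Theorem 12 is modeled on Rice's theorem [15], and its proof uses the same pattern of running a test before an arbitrary program.

## 7 Conclusion

Vector states are the deterministic case of maximum likelihoods. With discrete probability and adaptive nondeterminism, these likelihoods are exactly what compositional reasoning about suprema of expected values requires. Accepting a constant-factor error does not reduce the requirement.

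Our results concern the information in a semantics, and we give no algorithm or program logic. We also leave open the coarsest compositional semantics for infima of expected values, and the divergence-aware case for nondeterministic languages without a fair coin.

## A Proofs

### A.1 Compositionality of Likelihood Semantics

Below, $\gamma$ ranges over finite multisets of indeterminates, and $[z^\gamma]P$ is the coefficient of the monomial $z^\gamma$ in $P$.

**Lemma 14 (Monomials Determine Suprema).** *Let $I$ be any set, let $Z\subseteq[0,1]^I$, and let $P$ be a formal power series in $(z_e)_{e\in I}$ with nonnegative real coefficients. Then, in $[0,\infty]$,*

$$
\sup_{z\in Z}P(z)=\sup_{N\ge1,\ \gamma}\Big([z^\gamma]P^N\cdot\sup_{z\in Z}z^\gamma\Big)^{1/N}.
$$

*Proof.* A monomial has finitely many factorizations into $N$ monomials, so $P^N$ is well defined. Call the right side $M$. Since $P(z)^N\ge[z^\gamma]P^N\cdot z^\gamma$, the left side is at least $M$.

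Conversely, fix $z\in Z$, and let $Q$ be a sum of finitely many terms of $P$, say $q$ of them. The polynomial $Q^N$ has at most $(N+1)^q$ distinct monomials, and its coefficients are at most those of $P^N$. Therefore

$$Q(z)^N\le(N+1)^qM^N.$$

Taking roots and letting $N\to\infty$ gives $Q(z)\le M$. Since $P(z)$ is the supremum of these finite sums, $P(z)\le M$. ∎

**Proof of Theorem 7.** For unions, $\mathsf w(\bigcup_jC_j)=\sup_j\mathsf w(C_j)$ pointwise. Constructors without operands need no argument.

Fix a constructor $\alpha$ of arity $n\ge1$ and a sample $d=[(\sigma_i,m_i)]_{i\le J}$. Take $J$ disjoint trees, the $i$th being a copy of the call tree of $\alpha$ at $\sigma_i$. Introduce an indeterminate $z_{h,o}$ for each edge. For a leaf $h$, let $z^h$ be the product of the indeterminates on the path to $h$. Put

$$
P_d=\prod_{i=1}^J\ \prod_o\Big(\sum_{\substack{h\text{ a leaf of tree }i\\ \text{labelled }o}}z^h\Big)^{m_i(o)}.
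$$

This series has nonnegative integer coefficients and depends only on $\alpha$ and $d$.

Given $C_1,\dots,C_n$, let $Z$ consist of the weight assignments $z_{h,o}=\theta_h(o)$ obtained by choosing one tuple $(c_1,\dots,c_n)\in\prod_jC_j$ and then a scheduler for that tuple on each tree. By Definitions 3 and 6,

$$
\mathsf w(\alpha(C_1,\dots,C_n))(d)=\sup_{z\in Z}P_d(z).
$$

For a monomial $z^\gamma$, let $d_j(\gamma)$ be the sample with one batch $(\rho,\gamma(h,\cdot))$ for each node $h$ that is labelled $(j,\rho)$ and has $\gamma(h,\cdot)\ne0$. The operands are chosen independently. Once they are fixed, the choices at distinct nodes are independent and range over nonempty sets. Hence

$$
\sup_{z\in Z}z^\gamma=\prod_{j=1}^n\mathsf w(C_j)(d_j(\gamma)).
$$

If some $C_j$ is empty, both sides are $0$. Lemma 14 now gives the compositional rule

$$
\mathsf w(\alpha(C_1,\dots,C_n))(d)=\sup_{N\ge1,\ \gamma}\Big([z^\gamma]P_d^N\cdot\prod_{j=1}^n\mathsf w(C_j)(d_j(\gamma))\Big)^{1/N}.
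$$

Finally, apply Lemma 14 to $Z=\mathsf{at}(C)(\sigma)$ and $P=\sum_o\varphi(o)z_o$. The left side is $\mathsf a(C)(\sigma,\varphi)$. On the right, $\sup_Zz^\gamma$ is the value of $\mathsf w(C)$ at $[(\sigma,\gamma)]$, or at the empty sample if $\gamma$ is empty. Thus $\mathsf a\preceq\mathsf w$. ∎

### A.2 Coarseness of Likelihood Semantics

Fix a finite set $X$ of variables and a sample $d=[(\sigma_i,m_i)]_{i\le J}$. Let $F_i$ be the support of $m_i$.

For statements, assume that each state in $F_i$ agrees with $\sigma_i$ outside $X$, and identify outcomes with their restrictions to $X$. By the frame property, every other sample has likelihood $0$ for all programs over $X$.

Take variables $y$, $k$, and $n_{i,o}$ (for $o\in F_i$) outside $X$. Define $\mathsf{run}[\cdot]$ according to the type of the hole:

- for a statement, it is the hole itself;
- for an integer expression, it is $y:=[\cdot]$;
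- for a Boolean expression, it is $\mathsf{if}\ [\cdot]\ \mathsf{then}\ y:=1\ \mathsf{else}\ y:=0$.

In each case, the outcome can afterwards be read from $X$ or $y$.

For $N\ge1$, divide $N\sum_i|m_i|$ rounds into consecutive *phases*, where phase $i$ has $N|m_i|$ rounds. Let $i(k)$ be the phase of round $k$. The context $R_N[\cdot]$ is:

```
k := 0;  set every n[i,o] to 0;
while k < N·(|m_1| + ... + |m_J|) do {
    set the variables of X as in σ_{i(k)};
    run[·];
    if the outcome is some o in F_{i(k)}, increment n[i(k),o];
    k := k + 1
}
```

The bound is a constant and the case distinctions are finite. So this is an atom-free context with one hole. Let $\mathsf{ok}$ be the conjunction of the tests $n_{i,o}==N\,m_i(o)$, and put

$$
K_N[\cdot]=R_N[\cdot];\ \mathsf{if}\ \mathsf{ok}\ \mathsf{then}\ \mathsf{skip}\ \mathsf{else}\ \mathsf{abort}.
$$

When $J=0$, there are no rounds and $\mathsf{ok}$ is $\mathsf t$. Define

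$$
\kappa_i=\prod_{o\in F_i}\Big(\frac{|m_i|}{m_i(o)}\Big)^{m_i(o)},\qquad
\kappa=\prod_i\kappa_i,\qquad
\pi_N=\prod_i(N|m_i|+1)^{|F_i|}.
$$

**Lemma 15 (Frequency Test).** *For every program $c$ of the hole's type with variables in $X$,*

$$
\pi_N^{-1}\big(\kappa L_c(d)\big)^N\ \le\ T(K_N[\{c\}])\ \le\ \big(\kappa L_c(d)\big)^N.
$$

*Proof.* Everything outside the hole is deterministic. By Definition 3 and the frame property, scheduling the test therefore amounts to choosing, in each round of phase $i$, an element of $[\![c]\!](\sigma_i)$ as a function of the earlier outcomes. The test terminates exactly when all rounds terminate and each phase $i$ produces the multiset $Nm_i$. Call such a sequence of outcomes *accepted*.

*Lower bound.* Use one fixed $\mu_i\in[\![c]\!](\sigma_i)$ throughout phase $i$. The probability of acceptance is

$$
\prod_i\frac{(N|m_i|)!}{\prod_{o\in F_i}(Nm_i(o))!}\,\big(\mu_i^{m_i}\big)^N.
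$$

By [12, Theorem 11.1.3], the number of words of length $n$ over an alphabet $F$ with a given realizable empirical distribution is at least $(n+1)^{-|F|}2^{n\eta}$, where $\eta$ is that distribution's entropy in bits. So the $i$th multinomial coefficient is at least $(N|m_i|+1)^{-|F_i|}\kappa_i^N$. Taking suprema over the $\mu_i$ proves the bound.

*Upper bound.* Let $\ell_i=\sup_{\mu\in[\![c]\!](\sigma_i)}\mu^{m_i}$, so that $L_c(d)=\prod_i\ell_i$.

Suppose first that some $\ell_i=0$. Then some $o\in F_i$ has probability $0$ under every $\mu\in[\![c]\!](\sigma_i)$. Otherwise, averaging one witness for each $o$ would give $\ell_i>0$ by Lemma 4. Acceptance therefore has probability $0$.

Now suppose all $\ell_i>0$. The closure of the projection of $[\![c]\!](\sigma_i)$ to $[0,1]^{F_i}$ is compact and convex. Let $\mu_i^*$ maximize $\mu^{m_i}$ on it. The maximum is $\ell_i$, so all coordinates of $\mu_i^*$ are positive. For any $\mu\in[\![c]\!](\sigma_i)$, the function

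$$
t\mapsto\sum_{o\in F_i}m_i(o)\log\big((1-t)\mu_i^*(o)+t\mu(o)\big)
$$

on $[0,1)$ is maximal at $t=0$. Its derivative there, $\sum_{o\in F_i} m_i(o)\big(\mu(o)/\mu_i^*(o)-1\big)$, is thus at most $0$. Put

$$
\psi_i(o)=\frac{m_i(o)}{|m_i|\,\mu_i^*(o)}\quad\text{for }o\in F_i,
$$

and $\psi_i(o)=0$ elsewhere. We have shown that

$$
\sum_o\mu(o)\psi_i(o)\le1\qquad\text{for all }\mu\in[\![c]\!](\sigma_i).\tag{2}
$$

Fix any adaptive choice of distributions. For a sequence $u=o_0\cdots o_{r-1}$ of outcomes, let $p(u)$ be the probability that the first $r$ rounds produce $u$. Let $\Psi(u)=\prod_{k<r}\psi_{i(k)}(o_k)$. By (2) and induction on $r$,

$$\sum_{|u|=r}p(u)\Psi(u)\le1.$$

Every accepted sequence has

$$
\Psi(u)=\prod_i\prod_{o\in F_i}\psi_i(o)^{Nm_i(o)}=\prod_i(\kappa_i\ell_i)^{-N}=\big(\kappa L_c(d)\big)^{-N}.
$$

Hence the accepted sequences have total probability at most $(\kappa L_c(d))^N$. ∎

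**Proof of Theorem 8.** Suppose $A(C)=A(C')$, and let $X$ contain the variables of both sets. It suffices to consider samples $d$ as above. The constants in Lemma 15 do not depend on the program, so we may take suprema over $C$ and $C'$. With (1) and the hypothesis on $A$, this gives

$$
\pi_N^{-1}\big(\kappa\,\mathsf w(C)(d)\big)^N\le T(K_N[C])\le\beta\,T(K_N[C'])\le\beta\big(\kappa\,\mathsf w(C')(d)\big)^N.
$$

Since $(\beta\pi_N)^{1/N}\to1$, we obtain $\mathsf w(C)(d)\le\mathsf w(C')(d)$. Symmetry gives equality. The last claim of the theorem follows from this and Theorem 7. ∎

### A.3 The Hull Characterization

**Proof of Theorem 10.** If $C$ is empty, both sides are empty, as the empty sample shows. Assume $C\ne\emptyset$.

The right side contains the kernels of $C$. It has the three closure properties, because each map $k\mapsto k^\gamma$ is continuous, is monotone, and commutes with geometric means. So it contains $H(C)$.

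Conversely, let $k\notin H(C)$. For a finite subset $F$ of the support of $k$, let $k_F$ equal $k$ on $F$ and $0$ elsewhere. The net $(k_F)$ converges to $k$, and $H(C)$ is closed, so some $k_F$ lies outside $H(C)$. This $F$ is nonempty because $0\in H(C)$. Define

$$
G=\{u\in\mathbb R^F\mid e^u,\text{ extended by }0\text{ outside }F,\text{ lies in }H(C)\}.
$$

The set $G$ is closed and midpoint convex, hence convex. It is downward closed, lies in $(-\infty,0]^F$, and omits $u_0=\log k|_F$.

By strict separation, there are $\gamma\in\mathbb R^F$ and $\varepsilon>0$ such that

$$\gamma\cdot u\le\gamma\cdot u_0-\varepsilon\qquad\text{for all }u\in G.$$

If $G$ is nonempty, downward closure forces $\gamma\ge0$. If $G$ is empty, take $\gamma=0$.

Increasing $\gamma$ does not increase $\gamma\cdot u$ on $G$. We may therefore increase it slightly, so that all its coordinates are positive rationals and the inequality holds with $\varepsilon/2$. After clearing denominators, $\gamma$ is a multiset with support $F$, and that inequality still holds.

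For $c\in C$, either $k_c$ vanishes somewhere on $F$, so that $k_c^\gamma=0$, or $\log k_c|_F\in G$. Thus

$$\mathsf w(C)(\gamma)\le e^{-\varepsilon/2}k^\gamma<k^\gamma,$$

and $k$ is not in the right side.

The equality just proved shows that $\mathsf w$ determines $H$. It also gives $\mathsf w(C)(\gamma)=\sup_{k\in H(C)}k^\gamma$, so $H$ determines $\mathsf w$. ∎

### A.4 The Divergence-Aware Case

**Proof of Theorem 11.** The set $\mathsf{at}(C)(\sigma)$ is the union of the values at $\sigma$ of the members of $\mathsf{rf}(C)$. So $\mathsf{at}\preceq\mathsf{rf}$.

We have $\mathsf{rf}(C)\subseteq\mathsf{rf}(C')$ exactly when each $c\in C$ satisfies $c\sqsubseteq c'$ for some $c'\in C'$. Constructors preserve $\sqsubseteq$, since a scheduler for smaller operands is a scheduler for larger ones. Hence constructors preserve equality of $\mathsf{rf}$, and so do unions. Thus $\mathsf{rf}$ is compositional.

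Now let $A$ be compositional with $\mathsf{at}\preceq A$, and suppose $A(C)=A(C')$. Assume that some $c\in C$ satisfies $c\not\sqsubseteq c'$ for all $c'\in C'$. Let $X$ be a finite set containing the variables of $C$ and $C'$. By the frame property, we may regard these programs as acting on $\mathbb Z^X$.

Choose a computable sequence $\xi_0,\xi_1,\dots$ that lists every element of $\mathbb Z^X$ infinitely often, and a fresh variable $n$. Since $G_{imp}$ is Turing complete, there is an atom-free statement $\mathsf{load}$ that, for $n\ge0$, sets $X$ to $\xi_n$, preserves $n$, and leaves its scratch variables at $0$. Put

$$
K[\cdot]=n:=0;\ (\mathsf{while}\ \mathsf{flip}\ \mathsf{do}\ n:=n+1);\ \mathsf{load};\ \mathsf{run}[\cdot].
$$

For any program $e$ over $X$ of the hole's type, the elements of $\mathsf{at}(K[\{e\}])(\mathbf 0)$ arise from arbitrary sequences $\mu_n\in[\![e]\!](\xi_n)$. The final state that records $n$ and outcome $o$ has probability $2^{-n-1}\mu_n(o)$. So the output subdistribution determines the sequence $(\mu_n)$.

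List the finitely or countably many members of $C'$ as $c'_0,c'_1,\dots$. Choose distinct indices $n_j$ and subdistributions

$$
\mu_{n_j}\in[\![c]\!](\xi_{n_j})\setminus[\![c'_j]\!](\xi_{n_j}).
$$

This is possible because $c\not\sqsubseteq c'_j$ and each input is listed infinitely often. Choose the remaining $\mu_n\in[\![c]\!](\xi_n)$ arbitrarily. The resulting subdistribution lies in $\mathsf{at}(K[C])(\mathbf 0)$ but not in $\mathsf{at}(K[C'])(\mathbf 0)$. This contradicts (1) and $\mathsf{at}\preceq A$.

Hence $\mathsf{rf}(C)\subseteq\mathsf{rf}(C')$, and symmetry gives equality. In a purely probabilistic language, all the sets $[\![c]\!](\sigma)$ are singletons, so $\mathsf{rf}=\mathsf{aw}$. ∎

### A.5 Arbitrary Extensional Properties

**Lemma 16 (Saving Variables in Place).** *For every finite set $Y$ of variables, $G_{imp}$ has statements $\mathsf{save}$ and $\mathsf{restore}$ with the following property. From any state $\sigma$, $\mathsf{save}$ terminates in some state $\sigma'$. From any state that agrees with $\sigma'$ outside $Y$, $\mathsf{restore}$ terminates in $\sigma$.*

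*Proof.* Consider the following statements over two variables $x,y$:

```
P:  if x < 0 then y := y - x else y := y + x;
    x := x + y;
    while 0 < y do { y := y - 1; x := x + y + y + 1 }

Q:  while y + y < x do { x := x - y - y - 1; y := y + 1 };
    x := x - y;
    if x < 0 then y := y + x else y := y - x
```

Let $(x,y)=(a,b)$ with $b\ge0$, and put $r=|a|+b$. Then `P` produces $(r^2+r+a,\,0)$, where $0\le r+a\le2r$.

From there, $j$ iterations of the loop in `Q` produce $(r^2+r+a-j^2,\,j)$. The guard holds for $j<r$, because $r^2-j^2\ge2j+1$, and it fails for $j=r$. The rest of `Q` then returns $(a,b)$.

Since `P` leaves $x\ge0$, the sign of $x$ can store the sign of $y$:

```
pack(x,y):    if y < 0 then { y := 0 - y; P; x := 0 - x - 1 } else P
unpack(x,y):  if x < 0 then { x := 0 - x - 1; Q; y := 0 - y } else Q
```

Thus `pack` always terminates with $y=0$, and `unpack` undoes it.

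Write $Y=\{y_1,\dots,y_q\}$ and choose $x\notin Y$. Let $\mathsf{save}$ pack $y_1,\dots,y_q$ into $x$, in this order. Let $\mathsf{restore}$ set all variables of $Y$ to $0$ and then unpack them in reverse order. ∎

**Proof of Theorem 12.** Suppose $A(C)=A(C')$ but $\mathsf v(C)\ne\mathsf v(C')$. After exchanging the sets if necessary, some sample $d$ has $\mathsf w(C)(d)=1$ and $\mathsf w(C')(d)=0$.

Build $R_1$ and $\mathsf{ok}$ for $d$ as in Appendix A.2, with $X$ containing the variables of both sets. Apply Lemma 16 to the set $Y$ consisting of $X$ and the variables of $R_1$. For nonempty sets of statements $U,V$, put

$$
D_{U,V}[\cdot]=\mathsf{save};\ R_1[\cdot];\ \mathsf{if}\ \mathsf{ok}\ \mathsf{then}\ (\mathsf{restore};U)\ \mathsf{else}\ (\mathsf{restore};V).
$$

By (1) and $O\preceq A$,

$$
O(D_{U,V}[C])=O(D_{U,V}[C'])\qquad\text{for all nonempty }U,V.\tag{3}
$$

The test initializes its counters and the inputs to the hole. So each $c\in C\cup C'$ falls into one of three cases, independently of the initial state:

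- The test diverges. Then $D_{U,V}[\{c\}]$ computes only the nowhere-defined function.
- The test ends with $\mathsf{ok}$ true, and we say that $c$ *passes*. Then $D_{U,V}[\{c\}]$ computes exactly the functions of $U$.
- The test ends with $\mathsf{ok}$ false. Then $D_{U,V}[\{c\}]$ computes exactly the functions of $V$.

A program passes exactly when $L_c(d)=1$. So some program in $C$ passes, and none in $C'$ does.

*Part 1.* Take $V=\{\mathsf{abort}\}$. The set $D_{U,V}[C]$ computes the functions of $U$ and possibly the nowhere-defined function. Its vector-state semantics is therefore $\mathsf v(U)$, and the left side of (3) is $O(U)$.

The set $D_{U,V}[C']$ is empty if $C'$ is empty, and otherwise computes only the nowhere-defined function. So the right side of (3) does not depend on $U$. This contradicts the nontriviality of $O$.

*Part 2.* Here the test never diverges. If $C'$ is empty, take $V=U$. Then (3) gives $O(U)=O(\emptyset)$ for every nonempty $U$, a contradiction.

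If $C'$ is nonempty, the right side of (3) is $O(V)$ by extensionality. If every program in $C$ passes, the left side is $O(U)$, so $O(U)=O(V)$ for all nonempty $U,V$. Otherwise the left side is $O(U\cup V)$, and exchanging $U$ and $V$ gives $O(U)=O(U\cup V)=O(V)$. Both cases contradict nontriviality. ∎
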